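# Limits of Model-Independent Scores for Density Estimation and the Role of Negative Hölder Scores

Claude

*Autonomous unpublished manuscript*

**Abstract:** A score assigns a number to a sample and a candidate density, and an estimator is obtained by minimizing it over a model. We ask whether one score can serve all models of finite Vapnik–Chervonenkis (VC) dimension. The answer is negative for every function of the sample and the candidate. For each such criterion there is a model of dimension at most 13 on which the worst-case total variation error equals one at every sample size, ties being counted as errors. Model-dependent estimators are uniformly consistent on the same model. We then determine the price of using a score. For sample size $n$, dimension $17\le d\le n$ and true densities on $[0,1)$ bounded by $M$, the best attainable error has order $\min\{1,\sqrt{d\log M/n}\}$. This holds among all criteria at confidence $1-n^{-2}$ when $M\ge n^{20}$, and among monotone composite scores in expectation when $M\ge n$. A scale-invariant Hölder score with the negative parameter $\gamma=-1/\log M$ attains this order, even when the model is unbounded.

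**Keywords:** divergence; composite score; Hölder score; VC dimension; minimax rate

---

## 1. Introduction

Scores allow the statistician to choose a loss once and apply it to any model. The likelihood, proper scoring rules [1], the density-power score [2] and composite scores [3,4] are all used in this way. Kanamori and Fujisawa [3] and Kanamori [4] asked which score should be chosen, and arrived at the Hölder scores by requiring invariance under changes of units. The extension to a negative parameter $\gamma$ was made in [4], where its statistical use was left open.

A more basic requirement is that the score should estimate well whenever the model is simple. The likelihood fails this requirement already for normal mixtures [5,6]. Other methods meet it. For a model of VC-subgraph dimension $d$, the $\rho$-estimators of Baraud, Birgé and Sart [7,8] have expected total variation error $O(\sqrt{d\log n/n})$, uniformly over the model. Like the estimator of Yatracos [9], however, they judge a candidate by comparing it with the other members of the model. Thus the ranking of two candidates may change when a third is added. Is this feature necessary, or would a better score suffice?

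We prove that it is necessary, and we quantify the loss. The error of a criterion is measured by the distance from the truth to the farthest candidate that scores at least as well as the truth. There are three main results.

1. For every criterion, there is a model of dimension at most 13 on which the worst-case expected error equals one for all $n$ (Theorem 1). We assume no additivity, propriety, continuity or invariance.
2. Suppose that the true density on $[0,1)$ is bounded by $M$, and that $17\le d\le n$. The best attainable error has order $\min\{1,\sqrt{d\log M/n}\}$, and a Hölder score with $\gamma=-1/\log M$ attains it (Corollary 1). The lower bound covers all criteria at confidence $1-n^{-2}$ for $M\ge n^{20}$. It covers monotone composite scores in expectation for $M\ge n$.
3. On $[0,1)$, the density-power score with a fixed $\gamma\in(-1,0)$ is consistent at every member of every model of finite dimension. No continuous Hölder score with any other $\gamma$ has this property (Theorem 4).

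The earlier negative results known to us concern particular scores or restricted families. Birgé and Massart [10] showed that standard minimum contrast estimators can be suboptimal on very large models. Haghtalab, Musco and Waggoner [11] showed that no local loss on a large alphabet is both proper and concentrated. Aiyer, Mansour, Moran and Shao [12] showed that two candidates can be compared approximately in total variation, but not by their likelihoods. Proposition 1 extends this failure to every criterion. The obstruction is a Condorcet cycle, and independence of the model is the analogue of Arrow's independence of irrelevant alternatives [13].

Section 2 gives the definitions. Section 3 contains the lower bounds, and Section 4 the results on Hölder scores. Section 5 concludes. The longer proofs are in the appendix.

We use the following notation. For a function $f$ on a $\sigma$-finite measure space $(\Omega,\mu)$, we write $\langle f\rangle=\int f\,d\mu$. Unless stated otherwise, $\Omega=[0,1)$ with Lebesgue measure, and intervals are half-open. The total variation distance is $\mathrm{TV}(p,q)=\langle(p-q)_+\rangle$. The sample $X=(X_1,\dots,X_n)$ is drawn independently from $p$, and $\widetilde p$ is its empirical distribution. The symbols $c,C,n_0$ denote positive absolute constants.

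## 2. Preliminaries

### 2.1. Scores and Criteria

**Definition 1** (criterion). *A criterion $\Phi$ is a sequence of functions $\Phi_n(x,q)\in[-\infty,\infty]$ of a sample $x\in\Omega^n$ and a probability density $q$, measurable in $x$.*

The only substantial restriction is that the model is not an argument of $\Phi_n$. Examples include empirical means of scoring rules, kernel and Wasserstein distances from $\widetilde p$, and divergences from a smoothed sample. A penalty depending on $q$ and $n$ may be added to any of these.

**Definition 2** (composite score [3,4]). *A composite score has the form $S(f,g)=\psi(\langle fU(g)\rangle,\langle V(g)\rangle)$, where $U,V$ are finite on $(0,\infty)$. It defines the criterion*
$$S(\widetilde p,q)=\psi\Big(\frac1n\sum_iU(q(X_i)),\ \langle V(q)\rangle\Big).$$
*We call it monotone if $\psi$ is non-decreasing in its first argument.*

**Example 1** (Hölder score [4]). For $\gamma\ne0,-1$, the Hölder score is
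$$\phi\left(\frac{\langle fg^\gamma\rangle}{\langle g^{1+\gamma}\rangle}\right)\langle g^{1+\gamma}\rangle^s .$$
Here $s=-1$ for $-1<\gamma<0$ and $s=1$ otherwise, and $\phi(z)\ge-z^{s(1+\gamma)}$ with equality exactly at $z=1$. For $\gamma=0$ and $\gamma=-1$, the scores are $\langle-f\log g+g\rangle$ and $\langle f/g+\log g\rangle$, up to a term not involving $g$. We call a Hölder score *continuous* if $\gamma\in\{0,-1\}$ or $\phi$ is continuous at $1$.

**Example 2** (density-power score). For $\gamma=-\beta$ with $0<\beta<1$, put
$$S_\gamma(\widetilde p,q)=\frac1{\beta n}\sum_{i=1}^nq(X_i)^{-\beta}+\frac{\langle q^{1-\beta}\rangle}{1-\beta},\tag{1}$$
with $0^{-\beta}=\infty$. This is a monotone composite score. It is equivalent to a Hölder score with the same $\gamma$ [4] (Example 6). Unlike the negative log-likelihood, it is bounded below.

### 2.2. Dimension of Models

A *model* $\mathcal Q$ is a set of probability densities. To avoid questions of measurability, models are countable unless stated otherwise.

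**Definition 3** (dimension). *The pattern of a function $q$ on points $(x_i,y_i)\in\Omega\times\mathbb R$, $i\le N$, is the set $\{i:q(x_i)>y_i\}$. The points are shattered by $\mathcal Q$ if all $2^N$ patterns occur. The VC-subgraph dimension $\dim\mathcal Q$ is the largest size of a shattered set.*

By Sauer's lemma, a class of dimension at most $d$ has at most $(N+1)^d$ patterns on $N$ points [14].

Step functions with at most $s$ pieces have dimension at most $2s-1$. To see this, order $2s$ points by abscissa and group them into consecutive pairs. A pattern that contains exactly one point of each pair, of maximal height in that pair, forces $s$ jumps.

### 2.3. Error of Minimum Score Estimation

**Definition 4** (error). *For $p\in\mathcal Q$, the error of $\Phi$ is*
$$e_n=\sup\{\mathrm{TV}(p,q):q\in\mathcal Q,\ \Phi_n(X,q)\le\Phi_n(X,p)\}.$$
*We call $p$ $\varepsilon$-isolated if every other member of $\mathcal Q$ is at distance at least $\varepsilon$ from $p$.*

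Every minimizer of the criterion lies within $e_n$ of $p$. Our lower bounds on $e_n$ use an $\varepsilon$-isolated $p$. In that case, $e_n\ge\varepsilon$ says that the only accurate candidate is not the unique minimizer.

Ties have to be counted as errors. Otherwise, a constant criterion with a model-dependent rule for ties would reproduce any estimator. Theorems 1 and 2(a) remain valid if ties are broken by a fixed ordering of densities, because their proofs use only the ranking of the candidates.

## 3. Limits of Minimum Score Estimation

### 3.1. A Cycle of Candidates

We first construct many densities that share essentially the same sample. Fix integers $K,R\ge2$, and divide an interval $I$ into $K$ equal cells. The intervals of *generation* $l$ in a cell are its $R^l$ equal subintervals. Let $\omega_j$ be a point of cell $j$, and let $\ell=(\ell_1,\dots,\ell_K)$ be a vector of positive integers. The density $p_{\omega,\ell}$ spreads mass $1/K$ uniformly over the interval of generation $\ell_j$ containing $\omega_j$, for each $j$. This density determines $\ell$, and it determines $p_{\omega,\ell'}$ for all $\ell'\le\ell$.

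Choose the $\omega_j$ independently and uniformly in their cells. Choose independent uniform cell indices $j_1,\dots,j_n$, and put $Y_i=\omega_{j_i}$. Let $\ell$ be independent of these choices. Then there is an $X$ such that
$$X\text{ is a sample from }p_{\omega,\ell}\text{ conditionally on }p_{\omega,\ell},\qquad \Pr(X\ne Y)\le \frac{n^2}{2K}.\tag{2}$$
Indeed, given $p_{\omega,\ell}$, the $\omega_j$ are independent and uniform on the intervals of its support. We may therefore take $X_i=Y_i$ at the first visit to each cell, and draw a new point of the support at later visits.

**Proposition 1.** *For every criterion, every $n$ and every integer $k\ge2$, there are step densities $p,q,q'$ such that*
$$\mathrm{TV}(p,q)\le\frac1k,\qquad \mathrm{TV}(p,q')\ge1-\frac2k,\qquad \Pr_p\{\Phi_n(X,q')\le\Phi_n(X,q)\}\ge\frac1{2k}.$$

*Proof.* Take $R=k$ and $K=kn^2$. Put $\ell^t_j=1+((j-t)\bmod k)$ and $q_t=p_{\omega,\ell^t}$. Since $q_k=q_0$, the values $\Phi_n(Y,q_t)$ cannot increase strictly with $t$. Hence there is a fixed $t$ for which $\Phi_n(Y,q_{t+1})\le\Phi_n(Y,q_t)$ has probability at least $1/k$.

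Let $\ell$ be the coordinatewise maximum of $\ell^t$ and $\ell^{t+1}$. The density $p=p_{\omega,\ell}$ determines $q=q_t$ and $q'=q_{t+1}$. In a fraction $1-1/k$ of the cells, $q$ equals $p$ while $q'$ is spread over an interval $k$ times as long. This gives the two distance bounds. Apply (2) and average over $p$. □

Since $k$ is arbitrary and the bounds do not depend on $n$, no criterion weakly evaluates total variation in the sense of [12], whatever the approximation factor.

### 3.2. Non-Existence of a Universal Criterion

In Proposition 1 the truth is not a candidate, and the failure probability is small. The next theorem removes both limitations.

**Theorem 1.** *For every criterion $\Phi$, there is a model $\mathcal Q$ of step densities with $\dim\mathcal Q\le13$ and the following property. For every $n$ and every $\delta\in(0,1)$, some $(1-\delta)$-isolated $p\in\mathcal Q$ satisfies*
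$$\Pr_p(e_n\ge1-\delta)\ge1-\delta .$$
*In particular, $\sup_{p\in\mathcal Q}\mathbb E_p\,e_n=1$ for every $n$.*

On the same model, a $\rho$-estimator has worst-case expected error $O(\sqrt{\log n/n})$ [7,8].

The proof uses a lemma on orderings of a grid. Write $\mathbf 1=(1,\dots,1)$. For $\ell,u\in\{1,\dots,L\}^K$, call $u$ a *successor* of $\ell$ if, for some integer $s\ge1$, the point $\ell-s\mathbf1$ lies in the grid and differs from $u$ in at most one coordinate.

**Lemma 1.** *Let $K\ge2$, $0<\delta<1$ and $L>4K^2(2K/\delta)^K$. For any $F:\{1,\dots,L\}^K\to[-\infty,\infty]$, fewer than $\delta L^K$ points $\ell$ satisfy $F(\ell)<F(u)$ for all their successors $u$.*

Lemma 1 and Theorem 1 are proved in Appendix A.

### 3.3. Lower Bounds for Bounded Densities

The densities in Theorem 1 have no common bound. To describe the effect of a bound $M$, put
$$r=r(n,d,M)=\min\Big\{1,\sqrt{\frac{d\log M}{n}}\Big\}.$$

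**Theorem 2.** *Let $n\ge n_0$.*

*(a) Let $3\le d\le n$, and let $M\ge n^{20}$ be an integer. For every criterion, there is a finite model of histograms with $M$ equal bins, of dimension at most $d$, with a $cr$-isolated member $p$ such that*
$$\Pr_p(e_n\ge cr)\ge n^{-3/2}/700 .$$

*(b) Let $17\le d\le n$ and $M\ge n$. For every monotone composite score, there is a model of positive step densities bounded by $M$, of dimension at most $d$, with a $cr$-isolated member $p$ such that*
$$\Pr_p(e_n\ge cr)\ge1-56/\log n .$$

The proof is in Appendix B. A histogram density with $M$ equal bins is bounded by $M$, so both parts concern bounded models.

## 4. Theoretical Properties of Negative Hölder Scores

### 4.1. Error Bound

In this subsection, $(\Omega,\mu)$ is any $\sigma$-finite space. Define the *spread* of a density by
$$\Lambda(p)=\big(\langle p^{1/2}\rangle\langle p^{3/2}\rangle\big)^2 .$$
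It is unchanged by a change of units. On $[0,1)$, we have $\Lambda(p)\le\sup p$.

**Theorem 3.** *Let $n\ge n_0$, $1\le d\le n$, $M\ge n$ and $\gamma=-1/\log M$. Suppose that $\Lambda(p)\le M$ and $\dim\mathcal Q\le d$. With probability at least $1-M^{-2}$, every $q\in\mathcal Q$ with $S_\gamma(\widetilde p,q)\le(1+1/n)S_\gamma(\widetilde p,p)$ satisfies*
$$\mathrm{TV}(p,q)\le C\sqrt{\frac{d\log M}{n}} .$$

No bound is imposed on the members of $\mathcal Q$, and $p$ need not belong to $\mathcal Q$. The proof uses the following lemma.

**Lemma 2.** *Let $n_0\le n\le M$ and $1\le d\le n$. Let $\mathcal F$ be a countable class of measurable functions $\Omega\to[0,\sqrt M]$ of dimension at most $d$. With probability at least $1-2M^{-4}$, all $f\in\mathcal F$ satisfy*
$$\sum_{i=1}^n\log f(X_i)\le n(\langle pf\rangle-1)+13d\log M .$$

Both statements are proved in Appendix C.

The choice $\gamma=-1/\log n$ requires no knowledge of $p$. If $\Lambda(p)<\infty$ and $p$ belongs to a model of dimension at most $d$, then Theorem 3 and the Borel–Cantelli lemma give $e_n\le C\sqrt{d\log n/n}$ for all large $n$, almost surely.

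**Example 3** (normal mixtures). Consider mixtures of a fixed number of normal densities on $\mathbb R^k$, with unrestricted weights, means and positive definite covariances. With two or more components the likelihood is unbounded [5]. The subgraphs form a definable family in the real exponential field, so the dimension is finite [15,16]. Every member has finite spread.

Apply Theorem 3 with $M=n$ to the mixtures with rational parameters. The score and the distance are continuous in the parameters, and the factor $1+1/n$ allows passage to all real parameters. Hence the score (1) with $\gamma=-1/\log n$ has error $O(\sqrt{\log n/n})$ almost surely at every true mixture, without a constraint or penalty.

### 4.2. Minimax Optimality

Let $\mathcal C(d,M)$ be the set of pairs $(\mathcal Q,p)$ on $[0,1)$ with $p\in\mathcal Q$, $\dim\mathcal Q\le d$ and $p\le M$. The symbol $\asymp$ means equality up to absolute constant factors.

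**Corollary 1.** *Let $n\ge n_0$ and $17\le d\le n$.*

*(a) For $M\ge n^{20}$, with the first infimum taken over all criteria,*
$$\inf_\Phi\ \inf\Big\{\varepsilon:\sup_{\mathcal C(d,M)}\Pr_p(e_n>\varepsilon)\le n^{-2}\Big\}\asymp r(n,d,M).$$

*(b) For $M\ge n$, with the infimum taken over all monotone composite scores,*
$$\inf_S\ \sup_{\mathcal C(d,M)}\mathbb E_p\,e_n\asymp r(n,d,M).$$

*The score (1) with $\gamma=-1/\log M$ attains both orders.*

*Proof.* The upper bounds follow from Theorem 3 and $e_n\le1$. The lower bounds follow from Theorem 2. In (a), use $\lfloor M\rfloor$ bins and note that $n^{-3/2}/700>n^{-2}$ for large $n$. □

### 4.3. Characterization by Consistency

Theorem 1 rules out uniform consistency on all models of finite dimension. Consistency at each fixed truth is still possible, and it selects a range of the Hölder parameter.

**Theorem 4.** *Let $\Omega=[0,1)$.*

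*(a) Fix $\gamma\in(-1,0)$ and use the score (1). For every model of finite dimension and every $p$ in it, $e_n\to0$ almost surely.*

*(b) There is a model of dimension at most 11, in which the uniform density $p$ is $1/10$-isolated, such that every continuous Hölder score with $\gamma\notin(-1,0)$ has $e_n\ge1/10$ almost surely for all $n\ge10$.*

The proof is in Appendix D. Since the truth in (b) is bounded, no continuous Hölder score with $\gamma\notin(-1,0)$ attains the order in Corollary 1 as $r\to0$.

## 5. Conclusions

No ranking of densities based on the sample alone is uniformly consistent on all models of finite VC dimension. Some use of the model in ranking the candidates, as in $\rho$-estimation, is therefore unavoidable.

For a truth bounded by $M$, in the ranges of Corollary 1, the best possible error has order $\min\{1,\sqrt{d\log M/n}\}$. The negative Hölder scores introduced in [4] attain this order. They are bounded below, which limits what a candidate can gain by placing spikes on a few observations.

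One question remains open. For arbitrary criteria, the sharp order is proved at confidence $1-n^{-2}$. At a fixed confidence level, the proof of Theorem 1 shows that the dependence on $M$ cannot be removed, but it does not determine the order of that dependence.

## Appendix

### A. Proof of Theorem 1

*Proof of Lemma 1.* Let $G$ be the set of points in question, and suppose that $|G|\ge\delta L^K$. Choose a bijection $\nu:G\to\{1,\dots,|G|\}$ such that $F(v)<F(w)$ implies $\nu(v)<\nu(w)$.

The grid is covered by at most $KL^{K-1}$ lines parallel to $\mathbf1$. On each such line, list the points of $G$ from the top as $v_1,v_2,\dots$. Each is a successor of the preceding one, so $\nu(v_i)$ increases with $i$. Define the *gap* of $v_i$ as $\nu(v_i)-\nu(v_{i-1})$, with $\nu(v_0)=0$. The gaps on one line sum to at most $|G|$. Hence the set $G'$ of points with gap at most $2KL^{K-1}$ has at least $|G|/2$ elements.

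Call two points adjacent if they differ in exactly one coordinate. If $u\in G$ is adjacent to $v_i$, then $\nu(u)>\nu(v_{i-1})$. This is trivial for $i=1$, and otherwise $u$ is a successor of $v_{i-1}$. Applying this in both directions gives
$$|\nu(u)-\nu(v)|<2KL^{K-1}\quad\text{for adjacent }u,v\in G'.\tag{3}$$

Starting from $G'$, repeatedly delete the points on any axis-parallel line that contains fewer than $\delta L/(2K)$ remaining points. There are $KL^{K-1}$ such lines, and each is emptied at most once. Thus fewer than $\delta L^K/2$ points are deleted, and some point $v$ survives.

From $v$, move among surviving points along the first coordinate, then the second, and so on, with staying in place allowed. This reaches at least $(\delta L/(2K))^K$ distinct points. By (3), their values of $\nu$ differ from $\nu(v)$ by less than $2K^2L^{K-1}$. Therefore
$$(\delta L/(2K))^K\le4K^2L^{K-1},$$
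which contradicts the assumption on $L$. □

*Proof of Theorem 1.* It suffices to treat $\delta=1/k$ with an integer $k\ge2$. Assign disjoint intervals $I_{n,k}\subset[0,1)$ to the pairs $(n,k)$. In $I_{n,k}$, use the construction of Section 3.1 with
$$R=2k,\qquad K=2kn^2,\qquad L>4K^2(4K/\delta)^K .$$

For $p=p_{\omega,\ell}$ with $\ell\in\{1,\dots,L\}^K$, let $\mathcal Q(p)$ consist of $p$ and the following densities $q_{s,j,J}$. Here $1\le s<\min_i\ell_i$, and $J$ is any interval of generation between $1$ and $L$ in cell $j$. The density $q_{s,j,J}$ equals $p_{\omega,\ell-s\mathbf1}$ outside cell $j$, and spreads mass $1/K$ uniformly over $J$.

The finite model $\mathcal Q(p)$ depends only on $p$. It contains $p_{\omega,u}$ for every successor $u$ of $\ell$. Moreover,
$$\mathrm{TV}(p,q_{s,j,J})\ge(1-1/K)(1-1/R)\ge1-\delta .$$

Draw $\ell$ uniformly from the grid. Conditionally on $\omega$ and $Y$, apply Lemma 1 with $\delta/2$ to $F(\ell)=\Phi_n(Y,p_{\omega,\ell})$. With probability at least $1-\delta/2$, some $q_{s,j,J}$ scores at least as well as $p$ on $Y$. By (2), the same holds on $X$ with probability at least $1-\delta$. By averaging, this holds for a sample from some fixed density $p_{n,k}$.

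Let $\mathcal Q=\bigcup_{n,k}\mathcal Q(p_{n,k})$. Different parts of this union have disjoint supports, so $p_{n,k}$ is $(1-1/k)$-isolated.

It remains to bound the dimension. Suppose that 14 points $(x_i,y_i)$ are shattered. The empty pattern forces $y_i\ge0$ for all $i$. The full pattern then forces all $x_i$ into one interval $I_{n,k}$, and the other parts of $\mathcal Q$ give only the empty pattern.

The pattern of $q_{s,j,J}$ is determined by the pattern of $p_{\omega,\ell-s\mathbf1}$ and by the pair of sets
$$\{i:x_i\in\text{cell }j\},\qquad\{i:x_i\in J,\ y_i<1/(K|J|)\}.$$
For each $i$, the set $\{s:p_{\omega,\ell-s\mathbf1}(x_i)>y_i\}$ is an interval of integers. So $p_{\omega,\ell-s\mathbf1}$ has at most 29 patterns.

If $J$ contains no $x_i$, the pair of sets has at most 15 values. Otherwise, $\{i:x_i\in J\}$ belongs to a family of non-empty sets any two of which are nested or disjoint. Such a family has at most 27 members. Each member determines $j$ and leaves at most 15 possibilities for the height condition.

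Including $p_{n,k}$ and the empty pattern, the number of patterns is at most $29\cdot28\cdot15+2<2^{14}$. This is a contradiction. □

### B. Proof of Theorem 2

*Proof of (a).* We construct a chain of densities that share one sample and whose two ends are independent copies of each other. Each density belongs to a model of small dimension built around the preceding one. The criterion must then fail at some step of the chain.

**Step 1: parameters.** Put
$$v=\lfloor(d-1)/2\rfloor,\qquad m=\lceil4n/v\rceil,\qquad b=\lfloor2\log(6m)/v\rfloor,\qquad A=m+b .$$
Let $k$ be the smallest even integer with $k\ge\max\{4,\sqrt{168A/\log M}\}$. For large $n$, we have $b<m\le4n$, $A\le40n/d$ and $k\le n$. In particular, $1/(2k)\ge cr$.

For an *age* $u\in\{0,\dots,A-1\}$ and $y\in\mathbb Z_k$, define
$$\chi(y)=2+\cos(2\pi y/k),\qquad\tau=1+21/k^2,\qquad N(u,y)=2\lceil n^2\tau^u\chi(y)\rceil .$$
We have $\chi(y-1)+\chi(y+1)\le2\chi(y)+40/k^2$, $\chi\ge1$ and $n^{-2}\le k^{-2}$. These give, for $u<A-1$,
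$$\frac{N(u,y-1)+N(u,y+1)}2\le N(u+1,y),\qquad\frac{N(u,y)}{N(u+1,y')}\le\frac{\chi(y)}{\chi(y')}.\tag{4}$$
Also $\tau^A\le M^{1/8}$, so
$$\sum_{u,y}N(u,y)\le64n^4M^{1/8}.\tag{5}$$

**Step 2: densities and models.** A *configuration* $z$ consists of pools indexed by $(u,y)$, where pool $(u,y)$ holds $N(u,y)$ tokens. Each token carries one of the $M$ bins. A token in pool $(u,y)$ has weight $1/(AkN(u,y))$, so each pool has total weight $1/(Ak)$. The density $p_z$ spreads the weight of each token uniformly over its bin.

Throughout the proof, different tokens carry independent uniform bins. All movements of tokens are decided without looking at the bins.

A *step* turns $z$ into $z'$ as follows.

- Split every pool into two equal halves, labelled $\sigma=\pm1$.
- Move the half $(u,y,\sigma)$ to pool $(u+1,y+\sigma)$, or discard it if $u=A-1$.
- Fill all pools to their prescribed sizes with new tokens. This is possible by (4).

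Let $\mathcal Q(p_z,p_{z'})$ consist of $p_z$ and all densities $q$ of configurations such that $q=p_{z'}$ outside at most $2v$ bins and $\mathrm{TV}(p_z,q)\ge1/(2k)$.

This finite model has dimension at most $2v+1\le d$. Indeed, shattered points lie in different bins. On $2v+2$ such points, the pattern of each $q\ne p_z$ differs from that of $p_{z'}$ in at most $2v$ places. At least two patterns are therefore missed, and $p_z$ supplies only one.

Let $E$ be the event that some $q\ne p_z$ in this model has $\Phi_n(X,q)\le\Phi_n(X,p_z)$.

**Step 3: conditioning on ages.** Take random $z,z'$ as above. Sample from $p_z$ by choosing tokens according to their weights, and then uniform points in their bins. The labels $(u_i,y_i,\sigma_i)$ of the sampled tokens are independent and uniform. Every half holds at least $n^2$ tokens. Hence, given the labels, the sampled tokens are distinct with probability at least $1/2$.

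When they are distinct, the law of $(p_z,p_{z'},X)$ depends only on the labels, because the bins are independent and identically distributed. For $\mathbf u=(u_1,\dots,u_n)$, let $\pi(\mathbf u)$ be the probability of $E$ under this law, averaged over independent uniform pairs $(y_i,\sigma_i)$. Then
$$\Pr(E)\ge\frac1{2A^n}\sum_{\mathbf u}\pi(\mathbf u).\tag{6}$$

**Step 4: schedules.** Call $a\in\mathbb Z_m^n$ *admissible* if there are delays $b_i\in\{0,\dots,b\}$ such that each residue modulo $m$ is taken by at most $v$ of the numbers $a_i+b_i$.

We claim that $a$ is admissible if, for every $s$, each arc of $s$ residues contains at most $v(s+b)$ of the $a_i$. A union of windows $\{a_i,\dots,a_i+b\}$ is either all of $\mathbb Z_m$, or a disjoint union of maximal arcs. In the first case its capacity is $vm\ge n$. In the second case, a window inside an arc of length $s+b$ starts in the first $s$ residues of that arc. The claim follows from Hall's marriage theorem.

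For uniform $a$, the exponential Markov inequality bounds the probability that a given arc violates the condition by
$$\exp\{(e-1)ns/m-v(s+b)\}\le e^{-v(s+b)/2}.$$
The sum over all arcs is at most $me^{-v(1+b)/2}/(1-e^{-1/2})<1/2$. So at least $m^n/2$ vectors are admissible. Fix delays for each of them.

For admissible $a$, let $u_i^a(t)$ be the element of $\{b_i,\dots,b_i+m-1\}$ congruent to $t-a_i$ modulo $m$. From time $t$ to time $t+1$, at most $v$ of these ages return to $b_i$, and the others increase by one. For fixed $t$, the map $a\mapsto\mathbf u^a(t)$ is injective.

**Step 5: the chain.** Fix an admissible $a$. Start with a configuration $z_0$ having $n$ distinct marked tokens. The $i$-th lies in pool $(u_i^a(0),y_i(0))$, where the $y_i(0)$ are independent and uniform. Let $X_i$ be a uniform point in its bin.

Given $z_t$, perform a step in which the marked tokens receive independent uniform signs $\sigma_i(t)$. Call the result $z_t'$. Then treat each $i$ whose age is due to return to $b_i$. Draw a new uniform $y$, and exchange the $i$-th marked token with an unmarked token in pool $(b_i,y)$. If the marked token was just discarded, the unmarked token is discarded in its place. Call the result $z_{t+1}$.

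The $i$-th marked token now has age $u_i^a(t+1)$, and $p_{z_{t+1}}=p_{z_t'}$ outside at most $2v$ bins. At each time $t$, the pairs $(y_i(t),\sigma_i(t))$ are independent and uniform. Hence the event $E$ for $(p_{z_t},p_{z_t'},X)$ has probability $\pi(\mathbf u^a(t))$.

Run the chain for $2m$ steps. The age of an unmarked token increases at every step, and $2m\ge A$. So no unmarked token of $z_0$ survives. Every $y_i$ has been redrawn, and $\mathbf u^a(2m)=\mathbf u^a(0)$. Consequently, given $X$, the densities $p_{z_0}$ and $p_{z_{2m}}$ are independent and identically distributed.

It follows that $\Phi_n(X,p_{z_{2m}})\le\Phi_n(X,p_{z_0})$ with probability at least $1/2$. On this event,
$$\Phi_n(X,p_{z_{t+1}})\le\Phi_n(X,p_{z_t})\quad\text{for some }t<2m.\tag{7}$$

By (5), the chain uses at most $n^6M^{1/8}$ tokens for large $n$. The probability that two of them share a bin is at most $n^{12}M^{-3/4}\le1/4$. If all bins are distinct, the total variation distance between two configurations equals the total weight lost by those tokens whose weight decreases.

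In the step from $z_t$ to $z_t'$, by (4), the tokens of any given age $u<A-1$ lose at least
$$\frac1{2Ak}\sum_{y,\sigma}\Big(1-\frac{\chi(y)}{\chi(y+\sigma)}\Big)_+\ge\frac1{6Ak}\sum_y|\chi(y+1)-\chi(y)|=\frac2{3Ak}.$$
The tokens of age $A-1$ lose $1/A$, which is larger. The exchanges affect at most $2v$ tokens, whose total weight in $z_t$ is at most $v/(n^2Ak)\le1/(6k)$. Thus $\mathrm{TV}(p_{z_t},p_{z_{t+1}})\ge1/(2k)$, and $p_{z_{t+1}}\in\mathcal Q(p_{z_t},p_{z_t'})$ for every $t$. Together with (7), this gives
$$\sum_{t=0}^{2m-1}\pi(\mathbf u^a(t))\ge\frac14 .$$

**Step 6: conclusion.** Sum over admissible $a$ and use injectivity. This gives $2m\sum_{\mathbf u}\pi(\mathbf u)\ge m^n/8$. Moreover,
$$(A/m)^n\le e^{nb/m}\le e^{vb/4}\le\sqrt{6m}.$$
By (6),
$$\Pr(E)\ge\frac1{32m\sqrt{6m}}\ge\frac{n^{-3/2}}{700}.$$
In Step 3, $X$ is a sample from $p_z$ conditionally on $(p_z,p_{z'})$. So the same bound holds for some fixed pair $(p_z,p_{z'})$, and $\mathcal Q(p_z,p_{z'})$ is the required model. □

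*Proof of (b).* Put
$$v=\lfloor d/17\rfloor,\qquad\theta=\min\{1,\sqrt{v\log M/n}\},\qquad H=\lfloor(\log M)/\theta\rfloor .$$
The heights $h_j=(1+\theta)^j$, $0\le j\le H$, lie in $[1,M]$. Let $h_a$ maximize and $h_b$ minimize $U$ among these heights, and put $R=U(h_a)-U(h_b)$. By telescoping, some $j\ge1$ satisfies
$$\Delta:=U(h_{j-1})-U(h_j)\le R/H .$$

Define $p$ using four consecutive intervals starting at $0$.

- On $I_1$ and $I_2$, it has heights $h_a$ and $h_b$, and mass $1/8$ on each.
- On $I_3$ and $I_4$, both of length $1/(8h_{j-1})$, it has heights $h_j$ and $h_{j-1}$.
- On the rest of $[0,1)$, it takes the constant value that makes the total mass one. This value lies in $(0,1]$.

A competitor $q$ is obtained from $p$ by two exchanges. First exchange the heights on $I_3$ and $I_4$. Then exchange the heights on $v$ disjoint subintervals of $I_1$ and $v$ disjoint subintervals of $I_2$, all of equal length and with rational endpoints.

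The model consists of $p$ and all competitors. Its members have at most $5+4v$ pieces, so its dimension is at most $9+8v\le d$. Every competitor satisfies $\langle V(q)\rangle=\langle V(p)\rangle$ and $\mathrm{TV}(p,q)\ge\theta/8\ge cr$.

Let $n_i$ be the number of observations in $I_i$. The difference $n_3-n_4$ has mean $n\theta/8$ and variance at most $3n/8$. By Chebyshev's inequality, the conditions
$$n_1\ge n/16\ge v,\qquad0\le n_3-n_4\le n\theta/4$$
fail with probability at most $32/n+24/(n\theta^2)\le56/\log n$.

When they hold, choose the subintervals of $I_1$ to contain one observation each, and those of $I_2$ to contain none. This is almost surely possible. Since $H\ge(\log M)/(2\theta)$,
$$\sum_i\{U(q(X_i))-U(p(X_i))\}=\Delta(n_3-n_4)-vR\le R\Big(\frac{n\theta^2}{2\log M}-v\Big)\le0 .$$
Monotonicity of $\psi$ gives $S(\widetilde p,q)\le S(\widetilde p,p)$. □

### C. Proof of Theorem 3

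The proof combines the usual exponential-moment argument for likelihood ratios with a large auxiliary sample, a device used by Devroye [17].

*Proof of Lemma 2.* Put $N=\lceil M^5\rceil$ and $G=\lceil n\sqrt M\rceil$. Draw $Y_1,\dots,Y_N$ independently from $p$, and let $P_N$ denote their empirical mean. Realize $X$ as the first $n$ terms of a random permutation of this sample. Round each $f$ upwards:
$$f^+=\frac1n\sum_{j=0}^{G-1}\mathbf1\{f>j/n\},\qquad f\le f^+\le f+\frac1n .$$

The Vapnik–Chervonenkis inequality [14] (Theorem 12.5) concerns a class of sets with at most $s$ traces on any $N$ points. It states that the largest deviation of empirical from true probability exceeds $t$ with probability at most $8s\,e^{-Nt^2/32}$.

For the sets $\{f>j/n\}$, take $s=G(N+1)^d$ and $t=1/G$. The bound is at most $8G(N+1)^de^{-M^2/128}$. This is at most $M^{-4}$ for large $M$, because $d\le M$. Outside an event of this probability,
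$$P_Nf^+\le\langle pf\rangle+2/n\quad\text{for all }f\in\mathcal F.\tag{8}$$

Now condition on $Y_1,\dots,Y_N$. By Sauer's lemma, there are at most $(NG+1)^d\le M^{7d}$ vectors $(f^+(Y_i))_{i\le N}$. For each of them, Maclaurin's inequality for elementary symmetric means gives
$$\mathbb E\Big[\prod_{i=1}^nf^+(X_i)\,\Big|\,Y\Big]\le(P_Nf^+)^n\le\exp\{n(P_Nf^+-1)\}.$$
By Markov's inequality and a union bound, with probability at least $1-M^{-4}$,
$$\sum_i\log f^+(X_i)\le n(P_Nf^+-1)+(7d+4)\log M\quad\text{for all }f\in\mathcal F .$$
Combining this with (8) proves the lemma. □

*Proof of Theorem 3.* Put $\beta=1/\log M$, which is at most $1/4$ for large $n$. Replacing $\mu$ by $t\mu$ and each density $q$ by $q/t$ multiplies (1) by $t^\beta$. It leaves total variation, spread and dimension unchanged. We may therefore assume that $\langle p^{1/2}\rangle=1$ and $\langle p^{3/2}\rangle\le\sqrt M$.

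Let $B=\{M^{-8}\le p\le M^9\}$. Then $e^{-9}\le p^{-\beta}\le e^8$ on $B$, and
$$\int_{B^c}p\le2M^{-4},\qquad\int_{B^c}p^{1-\beta}\le(e^8+1)M^{-4}.\tag{9}$$

Define
$$g_1(z)=\frac{z^{-\beta}-1}{\beta},\qquad g_2(z)=\frac{z^{1-\beta}-1}{1-\beta}.\tag{10}$$
For $0<a\le1/2$ and $z\ge0$, we have
$$e^{-ag_1(z)}\le z^a\le1+2a(\sqrt z-1)\le1+ag_2(z)-\frac a8(1-z)_+^2.\tag{11}$$
The first inequality follows from $g_1(z)\ge-\log z$, and the second from concavity. For the third, write
$$g_2(z)-2(\sqrt z-1)=\int_z^1(t^{-1/2}-t^{-\beta})\,dt .$$
This is non-negative for $z\ge1$. For $t\le1$, the integrand is at least $1-t^{1/4}\ge(1-t)/4$.

Put $\lambda=e^{-8}/2$. For $q\in\mathcal Q$, define
$$f_q=\mathbf1_B\exp\{-\lambda p^{-\beta}g_1(q/p)\},\qquad\kappa(q)=\int_Bp^{1-\beta}g_2(q/p).$$
The integral is finite because $B$ has finite measure. Since $g_1\ge-1/\beta$, we have $0\le f_q\le\sqrt M$. At each $x$, the value $f_q(x)$ is a continuous non-decreasing function of $q(x)$. Hence the class $\{f_q\}$ has dimension at most $d$.

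The Cauchy–Schwarz inequality and (9) give
$$\int_Bp\,(1-q/p)_+^2\ge\Big(\int_B(p-q)_+\Big)^2\ge\mathrm{TV}(p,q)^2-4M^{-4}.$$
Using (11) with $a=\lambda p^{-\beta}$, we obtain
$$\langle pf_q\rangle-1\le\lambda\kappa(q)-\frac{\lambda e^{-9}}8\big(\mathrm{TV}(p,q)^2-4M^{-4}\big).$$

With probability at least $1-(2n+2)M^{-4}\ge1-M^{-2}$, all observations lie in $B$ and the conclusion of Lemma 2 holds for $\{f_q\}$. On this event, for all $q\in\mathcal Q$,
$$\begin{aligned}S_\gamma(\widetilde p,q)-S_\gamma(\widetilde p,p)&=-\frac1{\lambda n}\sum_i\log f_q(X_i)+\kappa(q)+\int_{B^c}\frac{q^{1-\beta}-p^{1-\beta}}{1-\beta}\\&\ge\frac{e^{-9}}8\,\mathrm{TV}(p,q)^2-C\,\frac{d\log M}n .\end{aligned}$$
Finally, Jensen's inequality gives $\langle p^{1-\beta}\rangle\le\langle p^{1/2}\rangle^{2\beta}=1$. So $S_\gamma(\widetilde p,p)\le e^8\log M+4/3$ on the same event. For the candidates in the theorem, the left-hand side above is therefore at most $C\log M/n$, and the result follows. □

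### D. Proof of Theorem 4

*Proof of (a).* Put $\beta=-\gamma$, and let
$$S_\gamma(p,g)=\frac{\langle pg^{-\beta}\rangle}{\beta}+\frac{\langle g^{1-\beta}\rangle}{1-\beta}.$$
Since $\langle p^{1-\beta}\rangle\le1$, the strong law of large numbers gives $S_\gamma(\widetilde p,p)\to S_\gamma(p,p)$.

Fix $t>0$, and put $q_t=\max\{q,t\}$. The functions $q_t^{-\beta}$, $q\in\mathcal Q$, form a uniformly bounded VC-subgraph class. They therefore satisfy the uniform strong law [18] (Sections 2.4 and 2.6). Also $q^{-\beta}\ge q_t^{-\beta}$ and $\langle q^{1-\beta}\rangle\ge\langle q_t^{1-\beta}\rangle-t^{1-\beta}$. Hence, almost surely and uniformly in $q$,
$$S_\gamma(\widetilde p,q)-S_\gamma(\widetilde p,p)\ge S_\gamma(p,q_t)-S_\gamma(p,p)-\frac{t^{1-\beta}}{1-\beta}-o(1).$$

The functions in (10) satisfy
$$g_1(z)+g_2(z)=\int_z^1s^{-1-\beta}(1-s)\,ds\ge\tfrac12(1-z)_+^2 .$$
For any $T>0$, the Cauchy–Schwarz inequality on $\{0<p\le T\}$ now gives
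$$S_\gamma(p,q_t)-S_\gamma(p,p)\ge\int_{p>0}p^{1-\beta}(g_1+g_2)(q_t/p)\ge\frac{T^{-\beta}}2\Big(\mathrm{TV}(p,q)-t-\int_{p>T}p\Big)_+^2 .$$
It follows that, almost surely,
$$\limsup_ne_n\le t+\int_{p>T}p+\Big(\frac{2T^\beta t^{1-\beta}}{1-\beta}\Big)^{1/2}.$$
Let $t\to0$ and then $T\to\infty$ along sequences. □

*Proof of (b).* Let $p=1$. The model consists of $p$ and all positive step densities that have at most six pieces, rational heights and endpoints, and distance at least $1/10$ from $p$. Its dimension is at most 11. We show that the score is unbounded below on this model whenever the observations are distinct.

Let $q_0$ equal $3/2$ on $[0,1/2)$ and $1/2$ elsewhere, so that $\mathrm{TV}(p,q_0)=1/4$.

For $\gamma\ge0$, take $q=(1-1/n)q_0+h\mathbf1_J$, where $h=1/(n|J|)$ and $J$ is a rational interval shrinking to $X_1$. This density belongs to the model for $n\ge10$. For $\gamma=0$, its score tends to $-\infty$. For $\gamma>0$, both $n^{-1}\sum_iq(X_i)^\gamma$ and $\langle q^{1+\gamma}\rangle$ are asymptotic to $h^\gamma/n$. The argument of $\phi$ tends to one, so the score again tends to $-\infty$.

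For $\gamma\le-1$, fix a rational interval $J$ of length at most $1/100$ that contains no observation. Set $q=h$ on $J$, with rational $h\to0$, and let $q$ be a normalizing multiple of $q_0$ elsewhere. For $\gamma=-1$, the term $\langle\log q\rangle$ tends to $-\infty$ while the empirical term stays bounded.

For $\gamma<-1$, also set $q=h'$ on a rational interval $J'$ that is disjoint from $J$ and contains $X_1$ but no other observation. Choose rational $h'$ with $(h')^\gamma/n\sim|J|h^{1+\gamma}$. Then choose $|J'|\le1/100$ so small that $|J'|(h')^{1+\gamma}\le1$. Both $n^{-1}\sum_iq(X_i)^\gamma$ and $\langle q^{1+\gamma}\rangle$ are asymptotic to $|J|h^{1+\gamma}\to\infty$. Hence the score tends to $-\infty$.

In the last two cases, $q$ has at most six pieces and $\mathrm{TV}(q,q_0)\le3/100$, so it belongs to the model. □

## References

1. Gneiting, T.; Raftery, A.E. Strictly proper scoring rules, prediction, and estimation. *J. Am. Stat. Assoc.* **2007**, *102*, 359–378.
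2. Basu, A.; Harris, I.R.; Hjort, N.L.; Jones, M.C. Robust and efficient estimation by minimising a density power divergence. *Biometrika* **1998**, *85*, 549–559.
3. Kanamori, T.; Fujisawa, H. Affine invariant divergences associated with proper composite scoring rules and their applications. *Bernoulli* **2014**, *20*, 2278–2304.
4. Kanamori, T. Scale-invariant divergences for density functions. *Entropy* **2014**, *16*, 2611–2628.
5. Kiefer, J.; Wolfowitz, J. Consistency of the maximum likelihood estimator in the presence of infinitely many incidental parameters. *Ann. Math. Stat.* **1956**, *27*, 887–906.
6. Le Cam, L. Maximum likelihood: An introduction. *Int. Stat. Rev.* **1990**, *58*, 153–171.
7. Baraud, Y.; Birgé, L.; Sart, M. A new method for estimation and model selection: ρ-estimation. *Invent. Math.* **2017**, *207*, 425–517.
8. Baraud, Y.; Birgé, L. Rho-estimators revisited: General theory and applications. *Ann. Stat.* **2018**, *46*, 3767–3804.
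9. Yatracos, Y.G. Rates of convergence of minimum distance estimators and Kolmogorov's entropy. *Ann. Stat.* **1985**, *13*, 768–774.
10. Birgé, L.; Massart, P. Rates of convergence for minimum contrast estimators. *Probab. Theory Relat. Fields* **1993**, *97*, 113–150.
11. Haghtalab, N.; Musco, C.; Waggoner, B. Toward a characterization of loss functions for distribution learning. **2019**, arXiv:1906.02652.
12. Aiyer, S.; Mansour, Y.; Moran, S.; Shao, H. A theoretical framework for statistical evaluability of generative models. **2026**, arXiv:2604.05324.
13. Arrow, K.J. *Social Choice and Individual Values*; Wiley: New York, NY, USA, 1951.
14. Devroye, L.; Györfi, L.; Lugosi, G. *A Probabilistic Theory of Pattern Recognition*; Springer: New York, NY, USA, 1996.
15. Wilkie, A.J. Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function. *J. Am. Math. Soc.* **1996**, *9*, 1051–1094.
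16. Laskowski, M.C. Vapnik–Chervonenkis classes of definable sets. *J. Lond. Math. Soc.* **1992**, *45*, 377–384.
17. Devroye, L. Bounds for the uniform deviation of empirical measures. *J. Multivar. Anal.* **1982**, *12*, 72–79.
18. Van der Vaart, A.W.; Wellner, J.A. *Weak Convergence and Empirical Processes*; Springer: New York, NY, USA, 1996.
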